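# Robust Universal Computation in Federated Learning via Stale Diverse Client Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

DivFL chooses the clients of each round by greedy facility location on their gradients. Its communication-efficient version works from a table of stale gradients and refreshes only the entries it chooses. Staleness is usually treated as a source of error. We ask instead how much this table can remember, and show that it can hold the unbounded memory of a universal computer. For every counter machine we construct strongly convex quadratic clients on which DivFL, with step sizes $\beta/(t+\gamma)$, converges if and only if the machine halts. The iterates stay in a bounded set, and the equivalence survives **every** sufficiently small $C^2$ perturbation of the losses, with no retuning. Convergence and client starvation are therefore undecidable even on instances whose answer is constant on a known neighborhood. The earlier simulations of this kind that we know require either exact coefficients or an unbounded state space.

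## 1 INTRODUCTION

A federated learning server can usually contact only a few clients in each round. Balakrishnan et al. (2022) proposed DivFL, which chooses clients whose gradients represent those of the whole population. Collecting every gradient in order to make this choice would defeat its purpose. Their "no overhead" variant therefore reuses old gradients and updates only those of the participating clients.

This shortcut creates a feedback loop: the table decides who is selected, and the selection decides which entries are overwritten. The convergence theorem for DivFL bounds the distance to the optimum up to a non-vanishing error. It does not say whether the model settles, or whether a given client is ever heard. One might expect simple behavior for typical data, since every client's update is a contraction and the steps tend to zero.

We show that this expectation fails on open sets of instances. The stale table can act as a memory, and greedy selection as the processor that reads and writes it.

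The main difficulty is robustness. A bounded system must keep unbounded information at arbitrarily fine scales, eventually far below the size of any fixed perturbation. We overcome this with an exact symmetry of facility location. When two candidates would serve the same clients, their comparison does not depend on the centers chosen earlier. Freezing one candidate and moving the other until they tie evaluates an unknown map. Exchanging their roles evaluates the inverse of *the same* map. Two such pairs give a counter whose increment and decrement cancel, whatever the perturbation is.

## 2 BACKGROUND AND RELATED WORK

The objective is $\min_w \frac1N\sum_{k=1}^N F_k(w)$ over $w\in\mathbb R^d$. Given a table $g_1,\dots,g_N\in\mathbb R^d$, the facility location cost of a set of clients is
$$G(S)=\sum_{k=1}^N\min_{l\in S}\|g_k-g_l\|.$$
Greedy selection starts with a client minimizing $G(\{k\})$. It then repeatedly adds a client of largest *gain* $G(S)-G(S\cup\{k\})$.

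**Client Selection in Federated Learning.** DivFL builds on CRAIG (Mirzasoleiman et al., 2020). Their analyses, like that of loss-based selection (Cho et al., 2020), bound the error up to a bias term. Charles & Rush (2021) exhibit closed orbits of federated averaging dynamics with non-convex clients. In the opposite direction, broad families of piecewise contractions are asymptotically periodic for almost every parameter (Nogueira et al., 2014; Gaivão & Pires, 2024). Those results do not cover a stale table, whose unselected entries do not contract.

**Computation in Dynamical Systems.** Piecewise affine systems on bounded domains can simulate Turing machines (Moore, 1990; Koiran et al., 1994), as can no-regret learning in games (Andrade et al., 2023). These simulations use exact coefficients. The closest robust results are those of Graça et al. (2008) and Graça & Zhong (2024). They tolerate perturbations of the system, but store configurations as integers in an unbounded space.

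Our simulation is both bounded and robust. This is consistent with the decidability results of Asarin & Bouajjani (2001), which allow a new error of fixed size at every step. Our perturbation is arbitrary and unknown, but it is the same throughout the run.

Several ingredients are classical: undecidability of halting for two-counter machines started at zero (Minsky, 1967), the encoding of a counter by $2^{-n}$, and relay control (Utkin, 1977). Cancelling the error of a component by using it twice is familiar from analog circuit design.

## 3 PROGRAMMING DIVERSE CLIENT SELECTION

We first specify the algorithm. We then describe a controller that simulates a counter machine, and clients that make greedy selection execute this controller.

### 3.1 SELECTION FROM A STALE TABLE

We formalize the no-overhead variant by keeping the latest gradient of each client. We use exact gradients, one local step and the full greedy algorithm.

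---

**Algorithm 1** No-overhead DivFL

1. Set $g_k=\nabla F_k(w_0)$ for every $k$.
2. For $t=0,1,\dots$:
   - Choose $K$ clients $S_t$ greedily from the table, breaking ties arbitrarily.
   - Set $g_k=\nabla F_k(w_t)$ for $k\in S_t$.
   - Set $w_{t+1}=w_t-\eta_t\sum_{k\in S_t}\omega_kg_k\big/\sum_{k\in S_t}\omega_k$.

---

Balakrishnan et al. use $\omega_k=1$ in their algorithm. In their analysis, $\omega_k$ is the number of clients assigned to $k$ by the selection. We allow either weighting. We take $\eta_t=\beta/(t+\gamma)$, as in their analysis.

Write $w=ue_0+v$ with $v\perp e_0$, and call $u$ the *position* of $w$. A client *stores* the model at which its entry was last computed.

### 3.2 THE CONTROLLER

In one step, a counter machine reads its state and which counters are zero. It then changes state and adds $-1$, $0$ or $1$ to each counter, keeping all counters nonnegative.

Given a two-counter machine, add a third counter. Before each original increment, move the counter concerned into the third counter and back. The resulting machine $\mathcal M$ halts exactly when the original does. Reaching the value $n$ now takes at least $n(n-1)/2$ steps. Thus each counter's value after $j$ steps satisfies
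$$n_j\le 1+\sqrt{2j}.\tag{1}$$

The controller uses three kinds of *items*.

- A **flag** is a client with a threshold. It reads $+$ or $-$ according to whether its stored position is above or below the threshold.
- A **seesaw** is a pair of clients $(y,z)$ with a decreasing affine map $J$. Ideally, their values are the position stored by $y$ and $J$ of the position stored by $z$. The client with the smaller value is the *winner* and is always selected.
- The **motor** is a single client. The position moves left when the motor is selected, and otherwise moves right until it meets a wall at $u=5$.

A *reading* $\xi$ lists a sign $\xi_k\in\{\pm1\}$ for each flag and a winner for each seesaw. The controller maps each reading to a set of *requested* items. Requesting a flag or the motor selects it. Requesting a seesaw selects its loser as well.

Each counter has two seesaws, with
$$J_1(u)=-u,\qquad J_2(u)=(1-u)/2,$$
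and a zero flag with threshold $-7/4$. The value $n$ is represented near $-1-2^{-n}$, so $J_1^{-1}\circ J_2$ increments it. The zero flag reads $-$ when $n=0$.

There are four position flags, with thresholds $\pm1$ and $\pm3$, which are always requested. The remaining flags have threshold $0$: a direction flag, a bank $A$ encoding a machine state, and a bank $B$ encoding a state and three zero bits. The initial state is encoded by all minus signs.

To *write* a string into a bank, request its intended $+$ bits when position flag $1$ reads $+$. Request its intended $-$ bits when position flag $-1$ reads $-$.

**Rightward rule (direction flag $-$).** Read a state from $A$ and read the zero flags. If the state is halting, request nothing further. Otherwise:

1. Write the state and zero bits into $B$.
2. For each counter, call seesaw 2 the *source* if the machine increments it, and seesaw 1 otherwise. If the source's winner is $y$, request the other seesaw.
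3. If position flag $3$ reads $+$, request the direction flag.

**Leftward rule (direction flag $+$).** Request the motor, and read a state and zero bits from $B$. Then:

1. Write the next state into $A$.
2. For each counter, call seesaw 2 the source if the machine decrements it, and seesaw 1 otherwise. If the source's winner is $z$, request the other seesaw and the zero flag.
3. If position flag $-3$ reads $-$, request the direction flag.

Define the requests arbitrarily on invalid codes. A rightward sweep followed by a leftward sweep is a *lap*.

Let $f$ be the number of flags, so there are $q=f+7$ items. Add $q$ single-client *filler* items, and use them to make every reading request exactly $q$ of the $2q$ items.

### 3.3 THE CLIENTS

The reference losses are
$$F_k^0(w)=\langle b_k,w\rangle+\frac\delta2\big(\langle h_k,w\rangle-\theta_k\big)^2+\frac{\delta^2}{2}\|w\|^2.\tag{2}$$
We choose $b_k,h_k,\theta_k$ first and the small number $\delta>0$ last. The clients form a circuit, $d$ relays and a root cluster.

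**The circuit.** Its *actors* are the clients of all items, together with one *row* $R_\xi$ for each reading. Let $m$ be the number of actors and let $W=10m$. Add a *hub* and the following blocks of *pads*, with symmetric similarities $s_{kl}$.

| Block | Number of pads | Similarities |
|---|---|---|
| One per seesaw | $W^4$ | 1 to both of its clients |
| One common block | $W^3$ | 1 to every row |
| One per seesaw client $a$, with partner $a'$ | $W^2$ | 2 to $a$, 1 to $a'$ |
| One per flag, filler or motor $a$ | $W^2$ | 1 to $a$ |
| One per seesaw client $a$, with partner $a'$ | 1 | 1 to $a$, 2 to $a'$, 3 to rows naming $a$ as winner |

In each block of size $W^2$, the first $W$ pads also have similarity 3 to every row that does *not* request the corresponding item. The two clients of a seesaw have similarity 1, as does every flag–row pair. The hub has similarity 0 to everyone. All other pairs have similarity $-4N_c$, where $N_c$ is the number of circuit clients.

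Place the circuit at points satisfying
$$\|b_k-b_l\|=1-\varepsilon s_{kl},\qquad 0<\varepsilon\le 1/(40N_c).$$
For small $\varepsilon$ these are the distances of a nondegenerate simplex, since the Gram matrix of the regular simplex is positive definite. A regular unit simplex has height greater than $1/\sqrt2$. We may therefore put the hub at the origin, every client except the motor in $e_0^\perp$, and the motor at $e_0$-coordinate greater than $2/3$.

Now repeat each coordinate of $e_0^\perp$ exactly $64N_c^2$ times, dividing it by $8N_c$. This isometry makes all coordinates other than the zeroth at most $1/(8N_c)$ in absolute value. Let $e_0,\dots,e_{d-1}$ be the resulting basis. Translate the circuit so that its hub is at $-100e_0$.

**The relays and the root.** For each $0\le i<d$, relay $i$ has two clients $r_i^\pm$ at $100e_i\pm e_i/4$. It also has a *sensor* at $100e_i+2e_{i'}$, for some $i'\ne i$. The root cluster consists of clients at $0$, twice as many as all other clients together. A common translation of all $b_k$, which does not affect selection, is fixed in Appendix A.1.

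**The curvatures.** Put $\hat b_{kl}=(b_k-b_l)/\|b_k-b_l\|$. Fix a flag or seesaw client $k$. As $l$ ranges over the other circuit clients except the motor, these vectors are linearly independent and orthogonal to $e_0$. We can therefore impose $\langle h_k,e_0\rangle=1$ together with the following conditions.

- For a flag, $\langle h_k,\hat b_{kR_\xi}\rangle=-\xi_k$ for every row, and $\theta_k$ is its threshold.
- For a seesaw client, write its ideal value as $\lambda_k(u-\theta_k)$. Set $\langle h_k,\hat b_{kp}\rangle=\lambda_k$ for one pad $p$ in its $W^4$ block, and $0$ for every other pad.

The sensor of relay $i$ has $h_k=e_i$ and $\theta_k=\vartheta_i$, where $\vartheta_0=5$ and $\vartheta_i=0$ for $i\ge1$. All remaining clients have $h_k=0$ and $\theta_k=0$.

## 4 CONVERGENCE ANALYSIS

Let $\Omega=\{ue_0+v:|u|\le6,\ \|v\|\le1\}$.

**Assumption 1** (Perturbed instance). *Each $\nabla F_k-\nabla F_k^0$ is bounded by $\delta^2$ and is $\delta^2$-Lipschitz on $\Omega$. Also, $\|w_0+2e_0\|\le\delta^2$.*

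**Assumption 2** (Step sizes). *$\beta\ge1$ and $\eta_0=\beta/\gamma\le\delta$.*

**Setup.** The constants $C,c>0$ and those in $O(\cdot)$ depend only on $\mathcal M$, and $\delta$ is sufficiently small in terms of them. A function is *small* if both its supremum norm and its Lipschitz constant are $O(\delta)$. Set
$$\tau_t=\sum_{s<t}\eta_s,\qquad \zeta_t=\delta e^{-\tau_t}+\eta_t.$$
The lemmas hold under Assumptions 1–2 for as long as the iterates remain in $\Omega$. The proof of Theorem 1 shows that they never leave it.

**Lemma 1** (Greedy executes the controller). *In each round:*

*(a) The selected circuit clients are the hub, one winner per seesaw, a row $R_\xi$ naming these winners, and the items requested by $\xi$.*

*(b) If flag $k$ stores $w$, then $\xi_k$ is the sign of $\langle h_k,w\rangle-\theta_k$ whenever this number exceeds $C\delta$ in absolute value.*

*(c) Each seesaw has functions $\phi_y,\phi_z$, independent of the round, such that $\phi_y(w)-\langle h_y,w\rangle$ and $\phi_z(w)-J(\langle h_z,w\rangle)$ are small. The winner has the smaller value at its stored model, up to ties.*

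*(d) Relay $i$ has its sensor and exactly one of $r_i^\pm$ selected. If its sensor, $r_i^+$ and $r_i^-$ store $w,w',w''$, then selection of $r_i^\pm$ implies $\pm\Phi_i(w,w',w'')\ge0$. Here $\Phi_i$ is a fixed function differing from $\langle e_i,w\rangle-\vartheta_i$ by a small function.*

*(e) $\|w_{t+1}-w_t\|\le C\eta_t$. Coordinate $i$ decreases by at least $c\eta_t$ if $r_i^+$ is selected, and increases by at least $c\eta_t$ otherwise. The one exception is that coordinate $0$ decreases by at least $c\eta_t$ whenever the motor is selected.*

A perturbation can couple all coordinates. The relays remove this difficulty by drawing the model onto a single curve.

**Lemma 2** (Confinement). *There is a fixed curve $\Gamma(u)=ue_0+\nu(u)$, with $\nu:[-6,6]\to e_0^\perp$ small, such that $\|w_t-\Gamma(u_t)\|\le C\zeta_t$.*

Let $t_j$ be the first round of lap $j$, with $t_{-1}=t_0=0$. Say that lap $j$ *starts correctly* if $A$ holds the state of $\mathcal M$ after $j$ steps and the following hold for each counter.

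- Both $y$ clients store negative positions.
- Both $z$ clients and the zero flag store the same model, taken from the previous lap, or equal to $w_0$ if $j=0$.
- The position $X_j$ of this model satisfies
$$|X_j+1+2^{-n_j}|\le1/10.\tag{3}$$

**Lemma 3** (One lap). *Each counter has a fixed homeomorphism $T$ of $\mathbb R$, with $T(u)-(u-1)/2$ small, for which the following holds. If lap $j$ starts correctly in a non-halting state, then it ends after finitely many rounds and turns at positions $\pm3+O(\delta)$. Lap $j+1$ starts correctly, except possibly for (3), and*
$$X_{j+1}=T^{\,n_{j+1}-n_j}(X_j)+O(\zeta_{t_{j-1}}).\tag{4}$$

Call an instance a *$\rho$-perturbation* of given losses if it satisfies Assumption 1 relative to those losses, with $\rho$ in place of $\delta^2$.

**Theorem 1** (Robust universality). *Fix either weighting. From a two-counter machine one can compute $d,N,K$, strongly convex quadratic losses with rational coefficients, a client $k^*$ and a rational $\rho>0$. For every rational $\beta\ge1$ one can also compute $\gamma_0$ such that the following holds. For every $\rho$-perturbation, every $\gamma\ge\gamma_0$ and every tie-breaking, Algorithm 1 stays in $\Omega$, and:*

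*(i) If the machine halts, $w_t$ converges to a point within $1/10$ of $5e_0$, and $k^*$ is selected infinitely often.*

*(ii) If the machine does not halt, $\liminf u_t<-2$ and $\limsup u_t>2$, and $k^*$ is never selected.*

The complete proof is in Appendix A. Its central point is that the fixed effect of the perturbation is absorbed into $T$, and cancels between increments and decrements. The remaining error in (4) decays exponentially in $j$. It is amplified by at most $3^{n_{j+1}}$, which is subexponential by (1), so the accumulated error stays small forever.

## 5 CONSEQUENCES

Call an instance *$\rho$-robust* for a property if all its $\rho$-perturbations agree on that property.

**Corollary 1.** *Consider Algorithm 1 on rational, strongly convex quadratic instances, with rational $\beta,\gamma,\rho>0$ included in the input.*

*(a) Convergence is undecidable even under the promise that the instance is $\rho$-robust for it. The same holds for whether a given client is ever selected.*

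*(b) No computable function $H$ of the input has this property: whenever all $\rho$-perturbations converge, at least one stays within distance $1$ of its limit from round $H$ onward.*

*Proof.* Part (a) follows from Theorem 1 and Minsky's theorem. For (b), suppose $\mathcal M$ halts after $j$ steps. The proof of Theorem 1 shows that every perturbation first completes $j$ laps with $u_t\le3.5$, while its limit has position at least $4.9$. Each lap takes at least one round. Hence $H\ge j$, which would decide halting. ∎

Part (b) also excludes computable smoothed bounds on the settling time, for any noise distribution supported on $\rho$-perturbations.

## 6 CONCLUSION

The stale table of DivFL can support unbounded computation inside a bounded region, on open sets of strongly convex problems. Assuming generic data therefore does not make convergence or starvation decidable.

The result is a worst-case statement about neighborhoods of instances: $N$ and $d$ grow with the machine, and $\rho$ shrinks. It uses decaying steps, exact gradients and full greedy selection. We make no claim about minibatch noise or stochastic greedy. Whether robust universality is possible with a periodically refreshed table remains open.

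## APPENDIX

## A COMPLETE CONVERGENCE ANALYSIS

### A.1 PROOF OF LEMMA 1

On $\Omega$ we have
$$\nabla F_k(w)=b_k+\delta h_k\big(\langle h_k,w\rangle-\theta_k\big)+\delta p_k(w),\qquad p_k\text{ small}.\tag{5}$$
In particular, $g_k=b_k+O(\delta)$. Every strict comparison of distances or gains at the points $b_k$ therefore holds for the actual table.

**Selection across clusters.** Let $N'$ be the number of clients outside the root. Their distances from the root lie in $[97,103]$. Distances between different non-root clusters exceed $130$. A root client has cost at most $103N'+O(\delta)$, while any other client has cost at least $194N'$. So a root client is chosen first, and the other root clients then have gain $O(\delta)$.

A client in an untouched cluster serves exactly that cluster and has gain at least $97$. Thus the first choice in a cluster minimizes the sum of distances within it. In a relay, this is whichever of $r_i^\pm$ is nearer to the sensor. The sensor then has gain about $2.02$, and the third client has gain about $1/2$. In the circuit, the first choice is the hub, because every other client has similarity sum at most $3N_c-4N_c<0$.

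Once the hub is selected, put $\operatorname{cov}(l)=\max_k s_{kl}\ge0$, where $k$ ranges over the selected circuit clients. At the points $b_k$, an unselected circuit client $a$ has gain $1+\varepsilon\operatorname{score}(a)$, where
$$\operatorname{score}(a)=-\operatorname{cov}(a)+\sum_{l\notin S,\ l\ne a}\big(s_{al}-\operatorname{cov}(l)\big)_+$$
and the sum is over the circuit. These gains lie in $[0.9,1.1]$.

Set $K=2d+q+9$. Greedy selects one root client, one client from each of the other $d+1$ clusters, and the $d$ sensors. It then makes exactly $6+1+q$ further choices in the circuit, in the following three stages.

**The winners.** A client in an untouched seesaw has score at least $W^4$. Rows have score at most $W^3+3Wm+4m$. Flags, fillers, the motor and seesaw losers have score at most $W^2+m$. Pads always have score at most $3m$. Hence the next six choices are one client from each seesaw.

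**The row.** Every row now has score at least $W^3$, so a row is chosen. Each unrequested item contributes $3W$ to its score. For a seesaw, this is $W$ from the winner's block and $2W$ from the loser's block. The single pads contribute 2 for each correctly named winner and 1 for each incorrect one. Therefore
$$\operatorname{score}(R_\xi)=W^3+3Wq+f+6+\#\{\text{winners correctly named by }\xi\}.$$
The chosen row names all winners correctly.

**The requested items.** From now on, the unselected client of each requested item has score at least $W^2-1$. That of an unrequested item has score at most $W^2-W+m$. The other rows have score at most $3Wm+4m$, since their common block is covered. As $W=10m$, the last $q$ choices are exactly the requested items. This proves (a). In particular, pads keep their initial entries forever.

**Proof of (b).** Compare two rows that name all winners correctly and differ only at flag $k$. Their gains agree at the points $b_l$, and each serves its clients with a strict margin.

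The distances from a row to the hub and to its pads change by $O(\delta^2)$, because these clients have $h_l=0$. The distances from those pads to their current centers also change by $O(\delta^2)$. Indeed, such a center is the hub or a seesaw winner, and a winner's distance changes to first order only at a pad in its $W^4$ block.

Every row serves every flag, so the flags' current distances to $S$ cancel in the comparison. By (5), a flag $l$ storing $w$ has distance
$$1-\varepsilon-\delta\xi_l\big(\langle h_l,w\rangle-\theta_l\big)+O(\delta^2)$$
from $R_\xi$. The gain with $\xi_k=+1$ minus the gain with $\xi_k=-1$ is therefore $2\delta(\langle h_k,w\rangle-\theta_k)+O(\delta^2)$, where $w$ is stored by $k$. This proves (b).

**Proof of (c).** Before either is chosen, $y$ and $z$ would serve exactly the same clients: $y$, $z$ and the set $P$ of pads with positive similarity to them. Consequently,
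$$\operatorname{gain}(y)-\operatorname{gain}(z)=\sum_{p\in P}\big(\|g_z-g_p\|-\|g_y-g_p\|\big)$$
holds exactly. For $a\in\{y,z\}$, define
$$\phi_a(w)=\frac1\delta\sum_{p\in P}\Big(\|\nabla F_a(w)-\nabla F_p(w_0)\|-\|b_a-b_p\|\Big).$$
The subtracted sums agree for $y$ and $z$ by symmetry. Since pads are never refreshed, these fixed functions determine the winner.

For fixed $b\ne0$, the remainder $\|b+x\|-\|b\|-\langle b/\|b\|,x\rangle$ has size $O(\|x\|^2)$ and gradient $O(\|x\|)$ near $x=0$. Substituting (5) shows that $\phi_a(w)-\lambda_a(\langle h_a,w\rangle-\theta_a)$ is small. This proves (c).

**Proof of (d).** Let $g$ be the sensor's entry, and take
$$\Phi_i=\frac{\|g-g_{r_i^-}\|^2-\|g-g_{r_i^+}\|^2}{\delta}
=\frac2\delta\Big\langle g-\frac{g_{r_i^+}+g_{r_i^-}}2,\ g_{r_i^+}-g_{r_i^-}\Big\rangle.$$
Its sign determines which client is nearer to the sensor, and (5) gives the stated form.

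**Proof of (e).** Under either weighting, each cluster has the same total weight in every round. Each sensor has weight 1. The selected $r_i^\pm$ has a fixed weight $\omega\in\{1,2\}$. Hence
$$\sum_{k\in S_t}\omega_kb_k=b^\circ+\sum_{i}\pm\frac\omega4e_i+\sum_{k\in S_t\cap\text{circuit}}\omega_k(b_k-b_{\rm hub}),$$
where $b^\circ$ is fixed and the signs are those of the selected relay clients. Translate all $b_k$ so that $b^\circ=0$.

Each coordinate $i\ge1$ of the last sum is at most $1/8$ in absolute value. Its zeroth coordinate is $0$ without the motor and greater than $2/3$ with it. Since $1/4\le\omega/4\le1/2$ and $\nabla F_k=b_k+O(\delta)$, (e) follows. ∎

### A.2 PROOF OF LEMMA 2

Since $\eta_t/\eta_{t+1}=1+\eta_t/\beta$, Assumption 2 gives, for $s\le t$,
$$\eta_s\le e^{\tau_t-\tau_s}\eta_t,\qquad \eta_t\le\eta_0e^{-\tau_t/(2\beta)}.\tag{6}$$
Put $\Psi_i(w)=\Phi_i(w,w,w)$.

**Claim.** *Suppose $|\Psi_i(w_{t_*})|=O(\delta)$. If $i=0$, suppose also that the motor is not selected from round $t_*$ onward. Then for $t\ge t_*$,*
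$$|\Psi_i(w_t)|\le C(\delta E_t+\eta_t),\qquad E_t=e^{-(\tau_t-\tau_{t_*})}.\tag{7}$$

*Proof.* Let $\Delta_t$ be the largest distance from $w_t$ to a model stored by relay $i$ at the start of round $t$. Then $\Delta_t\le14$ and $\Delta_{t+1}\le\Delta_t+C\eta_t$. The sensor is refreshed in every round, so Lemma 1(d) gives
$$r_i^\pm\in S_t\quad\Longrightarrow\quad\pm\Psi_i(w_t)\ge-C(\eta_t+\delta\Delta_t).\tag{8}$$
By Lemma 1(e), selecting $r_i^+$ lowers $\Psi_i$ by an amount between $c\eta_t$ and $C\eta_t$. Selecting $r_i^-$ raises it by such an amount.

Fix $t>t_*$. By symmetry, assume that $r_i^+$ is selected in round $t-1$. Suppose first that $r_i^-$ was selected in some round of $[t_*,t-1)$, and let $s$ be the last such round. Then
$$\begin{aligned}
\Psi_i(w_s)&\le C(\eta_s+\delta\Delta_s),\\
\Psi_i(w_{t-1})&\le\Psi_i(w_s)+C\eta_s-c(\tau_t-\tau_s),\\
\Psi_i(w_{t-1})&\ge-C\big(\eta_s+\delta\Delta_s+\delta(\tau_t-\tau_s)\big).
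\end{aligned}$$
All three relay clients were refreshed during $[s,t-1]$, so $\Delta_t\le C(\tau_t-\tau_s)$. For small $\delta$, these inequalities give
$$(\tau_t-\tau_s)+|\Psi_i(w_t)|+\Delta_t\le C_0(\eta_s+\delta\Delta_s).\tag{9}$$
If there is no such $s$, apply the same three inequalities with $s=t_*$, replacing the first by the hypothesis. They give
$$(\tau_t-\tau_{t_*})+|\Psi_i(w_t)|\le C\delta.\tag{10}$$
In both cases the elapsed time is at most 1.

We now show by induction that $\Delta_t\le C_1(E_t+\eta_t)$, where $C_1=\max(14e,2eC_0)$. At $t=t_*$ and in case (10), this follows from $E_t\ge1/e$. In case (9), equation (6) gives
$$\Delta_t\le eC_0(1+\delta C_1)(E_t+\eta_t)\le C_1(E_t+\eta_t),$$
provided that $\delta C_1\le1$. Substituting the bound on $\Delta_s$ into (9), or using (10), proves (7). ∎

The claim applies to every $i\ge1$ with $t_*=0$. For $|u|\le6$, consider the map
$$v\longmapsto v-\sum_{i\ge1}\Psi_i(ue_0+v)e_i.$$
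It is small as a function of $(u,v)$, so it is a contraction of the unit ball of $e_0^\perp$. Its fixed point $\nu(u)$ is a small function of $u$, and
$$\|v-\nu(u)\|\le2\Big\|\sum_{i\ge1}\Psi_i(ue_0+v)e_i\Big\|.$$
Together with (7), this proves Lemma 2. ∎

### A.3 PROOF OF LEMMA 3

Lemma 2 gives $\|v_t\|=O(\delta)$. By Lemma 1(b), a flag is therefore read correctly unless its stored position is within $O(\delta)$ of its threshold.

Fix a counter. For its seesaw $s\in\{1,2\}$, the functions $\phi_y\circ\Gamma$ and $\phi_z\circ\Gamma$ differ from the identity and from $J_s$ by small functions. Extend these differences to $\mathbb R$ by their endpoint values, and define
$$\widehat J_s=(\phi_y\circ\Gamma)^{-1}\circ(\phi_z\circ\Gamma),\qquad T=\widehat J_1^{-1}\circ\widehat J_2.$$
These are bi-Lipschitz homeomorphisms. Both $\widehat J_s-J_s$ and $T(u)-(u-1)/2$ are small. Write $\zeta=\zeta_{t_{j-1}}$, which is at most $2\delta$.

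**Motion and banks.** While $u_t\le4$, relay 0 selects $r_0^-$. The position thus moves monotonically in each sweep. Because $\sum_t\eta_t=\infty$, it reaches the turning point $\pm3+O(\delta)$, where the direction flag is refreshed and changes sign.

During the rightward sweep, $A$ and the zero flags are unchanged. By (3), the zero flags read correctly. The sweep visits both $u<-3/2$ and $u>3/2$, so every bit of $B$ is written, and only at positions of the intended sign with $|u|>1/2$. In the same way, $B$ is unchanged during the leftward sweep, and the next state is written into $A$. In particular, each counter's source is constant within a sweep.

**The rightward sweep.** Let $s$ be the source. By (3), $X_j\in[-2.1,-0.9]$, so the value of its $z$ client is within $O(\delta)$ of $[0.9,2.1]$. Its $y$ client initially wins and is refreshed in every round until $z$ first wins, say in round $t$. This happens before the position reaches $2.3$. The comparisons in rounds $t-1$ and $t$ give
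$$\phi_y(w_{t-2})\le\phi_z(\text{model stored by }z)\le\phi_y(w_{t-1}).$$
Lemma 2 and the bound on the step length imply
$$U:=u_{t-1}=\widehat J_s(X_j)+O(\zeta).\tag{11}$$

The other seesaw was requested in round $t-1$, so both $y$ clients store $w_{t-1}$. A $z$ client storing a position at least $U\ge0.8$ has value at most $0.1+O(\delta)$. Thus $z$ wins in both seesaws from round $t$ to the end of the sweep, and neither $y$ client is refreshed again in this sweep.

**The leftward sweep.** Let $s'$ be the source. If $s'=2$, the machine decrements the counter. Then $n_j\ge1$ and $s=1$, so $U\le1.6+O(\delta)$. For either source it follows that $\widehat J_{s'}^{-1}(U)\in[-2.3,-0.7]$.

The source's $z$ client wins until its value crosses that of $y$, which happens before the turn at $-3$. In the last round that $z$ wins, both $z$ clients and the zero flag are refreshed together. As in (11), their common position is
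$$X_{j+1}=\widehat J_{s'}^{-1}(U)+O(\zeta).\tag{12}$$
Their values are now positive, while a $y$ client refreshed at or to the left of this position has negative value. So $y$ wins in both seesaws for the rest of the sweep. The $z$ clients and the zero flag keep their entries.

For an increment, a decrement or no change, $(s,s')$ is respectively $(2,1)$, $(1,2)$ or $(1,1)$. The composition $\widehat J_{s'}^{-1}\circ\widehat J_s$ is then exactly $T$, $T^{-1}$ or the identity. Equations (11) and (12) give (4). ∎

### A.4 PROOF OF THEOREM 1

**Every lap starts correctly.** Lap 0 starts correctly, because all clients store $w_0=-2e_0+O(\delta^2)$. Suppose laps $0,\dots,j$ start correctly in non-halting states.

Each completed lap moves the position by at least 4, so Lemma 1(e) gives $\tau_{t_l}\ge cl$. All difference quotients of $T$ lie in $[1/3,2/3]$. Put $Y_l=T^{-n_l}(X_l)$. Applying $T^{-n_{l+1}}$ to (4) gives
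$$|Y_{l+1}-Y_l|\le C\,3^{n_{l+1}}\zeta_{t_{l-1}}.$$
By (1) and (6),
$$|Y_{j+1}+2|\le\delta^2+C\sum_{l\ge0}3^{1+\sqrt{2l+2}}\Big(\delta e^{-c(l-1)}+\eta_0e^{-c(l-1)/(2\beta)}\Big).$$
Both series converge, and the first does not depend on $\beta$. Choose $\delta$, and then $\gamma_0=\gamma_0(\beta)\ge\beta/\delta$, so that the right side is at most $1/20$ for all $\gamma\ge\gamma_0$.

Since $T$ is a contraction, $|X_{j+1}-T^{n_{j+1}}(-2)|\le1/20$. Since $T(u)=(u-1)/2+O(\delta)$, we also have $T^n(-2)=-1-2^{-n}+O(\delta)$ uniformly in $n\ge0$. This proves (3) for lap $j+1$.

**If the machine does not halt.** There are infinitely many laps, with turning points $\pm3+O(\delta)$. The client $k^*=r_0^+$ is never selected. This is (ii).

**If the machine halts.** Some lap starts correctly in the halting state. From then on, neither $A$ nor the direction flag is refreshed, and the motor is never selected. The position increases until $r_0^+$ is first selected, at a round $t_*$ with $u_{t_*}=5+O(\delta)$.

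The claim in A.2 now applies to $i=0$. It gives $u_t=5+O(\delta)$ for $t\ge t_*$ and $\Psi_0(w_t)\to0$. By Lemma 2, $w_t-\Gamma(u_t)\to0$, and hence $\Psi_0(\Gamma(u_t))\to0$. All difference quotients of $\Psi_0\circ\Gamma$ are at least $1/2$. Thus $u_t$ converges, and $w_t$ converges to a point $5e_0+O(\delta)$. If $r_0^+$ were selected only finitely often, $u_t$ would eventually increase by at least $c\eta_t$ in every round, which is impossible. This is (i).

**The iterates remain in $\Omega$.** Before any first exit, the estimates above give $|u_t|\le5+O(\delta)$ and $\|v_t\|=O(\delta)$. Each step has length $O(\delta)$, so no exit occurs.

**Effectivity.** Take $\varepsilon$ rational. The points $b_k$ and vectors $h_k$ then have computable algebraic coordinates. Every constant above comes from finitely many explicit estimates on these data, so a suitable rational $\delta$ and a suitable $\gamma_0(\beta)$ are computable. Replace $b_k,h_k$ in (2) by rational vectors close enough that each gradient changes by at most $\delta^2/2$ on $\Omega$, in both supremum norm and Lipschitz constant. The resulting quadratics are $\delta^2$-strongly convex. With $\rho=\delta^2/2$, all their $\rho$-perturbations satisfy Assumption 1. ∎
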